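# Sharp Limits for Gradient- and Newton-Based Unit Vector Seeking of a Drifting Convex Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a rate-limited extremum seeking controller can catch the drifting minimizer of an unknown convex map in many variables. The map has a Lipschitz gradient and quadratic growth, with condition number $\kappa$. Its minimizer moves at up to a fraction $\rho\in(0,1)$ of the controller's speed. Put $\gamma=(1-\sqrt{1-\rho^2})/2$. With exact gradients, the Gradient-based unit vector law amplifies the initial error by at most $\kappa^\gamma$ and reaches the minimizer in time $O(\kappa^\gamma/(\rho(1-\rho)))$. No deterministic controller improves either worst-case bound by more than an absolute factor, provided that $\kappa^\gamma\ge4$, the dither is small, and the dimension exceeds a $\rho$-dependent multiple of $\ln^4\kappa$. This holds even with unlimited memory and exact knowledge of the map within the dither radius. For strongly convex maps, the same lower exponent holds under any fixed positive relative error in the value and gradient. The ideal Newton-based unit vector law is time-optimal on quadratic maps but fragile beyond them. On $C^2$ strongly convex maps in at least four variables, its drift margin is exactly $4\sqrt\kappa(\kappa+1)/(\kappa^2+6\kappa+1)$, whereas the Gradient-based law has margin one. Without drift, its worst-case reaching time is exactly $(\kappa+1)/(2\sqrt\kappa)$ times the straight-line time.

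## 1 Introduction

Extremum seeking control (ESC) steers the input of an unknown map toward its optimizer from output measurements. The classical scheme extracts a gradient estimate with a small sinusoidal dither [11], and its speed depends on the unknown Hessian. Newton-based ESC removes that dependence locally by estimating the inverse Hessian with a Riccati filter [6].

Several designs aim beyond exponential convergence. They include sliding mode searches [16], their recent integral and multivariable versions [5, 10], and fixed-time schemes [18]. Perfect asymptotic tracking of a moving optimum is obtained in [19], using gains and frequencies that grow without bound.

Luo, Rodrigues, Oliveira and Krstic [12] combined both classical architectures with unit vector control [1]; see also [15]. For a fixed quadratic map, their average models converge in finite time, and the Newton-based model does so at a speed independent of the Hessian. The main purpose of a sliding mode, however, is to reject bounded disturbances. In ESC the basic disturbance is motion of the optimizer, and the map is rarely quadratic. This raises three questions. Which of the two laws is then better? Does a Hessian-independent reaching time survive? Could another controller do better than both?

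The closest earlier results concern undisturbed flows. Normalized gradient flows converge in finite time under suitable conditions [4], and their reaching time is the length of a gradient curve. Manselli and Pucci [13] bounded this length in terms of the dimension. Gupta, Balakrishnan and Ramdas [7] gave the dimension-free bounds $O(\sqrt\kappa)$ under the Polyak–Łojasiewicz condition and $\Theta(\sqrt{\ln\kappa})$ for quadratics. Bolte and Pauwels [2] showed that Newton's flow can fail to converge on a convex map that is not strongly convex. To our knowledge, neither the optimal dependence on $\kappa$ under drift nor the drift margin of the Newton law was known.

This paper answers the three questions for smooth convex maps with quadratic growth, in sufficiently high dimension. Any positive drift makes the optimal reaching time a power of $\kappa$, with exponent $(1-\sqrt{1-\rho^2})/2$. The Gradient-based law attains it without knowing $\kappa$ or $\rho$ (Theorem 1). No deterministic rate-limited controller with small dither does better, whatever use it makes of the Hessian (Theorem 2). The lower bound builds on the resisting oracle of Nemirovski and Yudin [14], smoothed in the spirit of [8]. Its new element is a drift that enlarges the unobserved part of the error faster than the controller can uncover it.

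For the ideal Newton-based law on $C^2$ strongly convex maps, we find the exact worst-case undisturbed reaching time for $n\ge2$ and the exact drift margin for $n\ge4$ (Theorem 3). For large $\kappa$, both reverse the ranking that [12] obtains on quadratics.

## 2 Gradient-based Unit Vector Seeking under Drift

Consider the static map and input

$$y(t)=Q(\theta(t)-\theta^*(t)),\qquad \theta(t)=\hat\theta(t)+S(t),\qquad \dot{\hat\theta}(t)=u(t)\in\mathbb R^n,$$

where $\|u\|\le K$ and the dither satisfies $\|S\|\le a$. The estimation error is $\tilde\theta=\hat\theta-\theta^*$. We write $R_0=\|\tilde\theta(0)\|>0$, $Q^*=Q(0)$ and $G=\nabla Q(\tilde\theta)$.

**Assumption 1.** The optimizer $\theta^*(t)$ is Lipschitz with constant $\rho K$, where $0\le\rho<1$.

**Assumption 2.** The map $Q$ is convex and $C^1$. For some $0<\mu<L$,

$$Q(x)-Q^*\ge\tfrac\mu2\|x\|^2\quad\text{for all }x,\qquad Q(\tilde\theta(0))-Q^*\le\tfrac L2R_0^2. \tag{1}$$

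Set $\kappa=L/\mu$. Let $\mathcal G(\mu,L)$ be the class of convex maps that satisfy the first inequality in (1) and have an $L$-Lipschitz gradient. Let $\mathcal F(\mu,L)$ be its subclass of $\mu$-strongly convex maps. Maps in either class satisfy Assumption 2 at every initial point.

### 2.1 Gradient-Based Control Law

The law under study is

$$u=-K\frac{G}{\|G\|}, \tag{2}$$

with any $\|u\|\le K$ allowed at $G=0$. It is the ideal law behind the average model of [12], with a scalar gain. In an implementation, the demodulated signal $M(t)y(t)$ must be averaged before it is normalized, since normalizing it directly retains only the sign of $y$. Remark 1 treats such estimates.

### 2.2 Closed-loop System

For any controller,

$$\dot{\tilde\theta}=u+d,\qquad d=-\dot\theta^*,\qquad \|d\|\le\rho K. \tag{3}$$

Thus the drift is a matched disturbance. Solutions are absolutely continuous functions that satisfy the equations almost everywhere.

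### 2.3 Scaling

Rescaling time, input and output leaves $\kappa$ and $\rho$ unchanged. In the proofs we take $K=1$ and $Q^*=0$. Define

$$\sigma=\sqrt{1-\rho^2},\qquad \gamma=\frac{1-\sigma}2,\qquad \alpha=\frac\gamma\sigma .$$

These constants satisfy

$$\rho^2=4\gamma(1-\gamma),\qquad 1+2\alpha=\frac1\sigma,\qquad \frac{\rho^2}\sigma-2\gamma=2\alpha. \tag{4}$$

### 2.4 Stability Analysis

The first theorem bounds the transient and the reaching time in every dimension.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\rho>0$. Every solution of (2)–(3) vanishes for all $t\ge t_S$, and*

$$\sup_{t\ge0}\|\tilde\theta(t)\|\le\kappa^\gamma R_0,\qquad t_S\le\frac{6\,\kappa^\gamma}{\rho(1-\rho)}\,\frac{R_0}K. \tag{5}$$

*For fixed $\kappa$ and $\rho\to0$, one also has $t_S\le(\sqrt{2+\ln\kappa}+o(1))R_0/K$.*

*For quadratic maps in $\mathcal F(\mu,L)$, (5) holds with $\gamma$ replaced by $\gamma/(2-2\gamma)$. No smaller exponent is valid for those maps uniformly in $n$.*

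**Proof.** Let $\tilde\theta\ne0$ on $[0,T]$. Put

$$R=\|\tilde\theta\|,\quad f=Q(\tilde\theta),\quad \xi=\tilde\theta/R,\quad \nu=G/\|G\|,\quad c=\nu^\top\xi .$$

We have $pf\le G^\top\tilde\theta=\|G\|Rc$, with $p=1$ by convexity and $p=2$ for quadratic maps. In particular $c>0$. Since $\nu^\top\dot{\tilde\theta}\le-(1-\rho)$,

$$\frac{d}{dt}\ln f\le\frac{p}{Rc}\,\nu^\top\dot{\tilde\theta}\le-\frac{p(1-\rho)}{Rc}. \tag{6}$$

Take the Lyapunov function $V=Rf^{\alpha/p}$ and let $z=c\xi+\alpha\nu$. By (6),

$$Rc\,\frac d{dt}\ln V\le z^\top(-\nu+d)\le-(c^2+\alpha)+\rho\|z\|.$$

Here $\|z\|^2=(1+2\alpha)c^2+\alpha^2$, so (4) gives

$$(c^2+\alpha)^2-\rho^2\|z\|^2=(c^2-\gamma)^2\ge0 .$$

Hence $V$ is nonincreasing. In terms of the increasing variable $\ell=\ln(LR_0^2/(2f))\ge0$, this fact and (1) yield

$$R\le R_0\min\{e^{\alpha\ell/p},\ \sqrt\kappa\,e^{-\ell/2}\}. \tag{7}$$

The two branches meet at height $\kappa^{\gamma_p}$, where $\gamma_p=\alpha/(p+2\alpha)$. Since $\gamma_1=\gamma$ and $\gamma_2=\gamma/(2-2\gamma)$, the peak bounds follow.

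Using (6) and integrating (7) over $\ell\ge0$, we get

$$\int_0^T\frac{dt}c\le IR_0,\qquad I=\frac1{p(1-\rho)}\Big(2+\frac{\kappa^{\gamma_p}-1}{\gamma_p}\Big).$$

Also $\dot R\le-c+\rho$, so $\int_0^Tc\,dt\le R_0+\rho T$. The Cauchy–Schwarz inequality gives $T^2\le IR_0(R_0+\rho T)$, and therefore

$$T\le(\rho I+\sqrt I)R_0 .$$

Since $\gamma_p\le1/2$ and $p\gamma_p\ge\rho^2/4$, we have $I\le4\kappa^{\gamma_p}/(\rho^2(1-\rho))$. This proves the time bound in (5). For $p=1$ and $\rho\to0$, $I$ tends to $2+\ln\kappa$. Finally, $f$ decreases wherever it is positive, so it cannot leave zero.

It remains to prove sharpness for $Q(x)=\frac12x^\top Hx$. Let $\zeta$ be the unit vector along $\xi-c\nu$, and choose $d=\rho^2\nu+\rho\sigma\zeta$, which has norm $\rho$. Then $\dot{\tilde\theta}=-\sigma^2\nu+\rho\sigma\zeta$ is a combination of $\tilde\theta$ and a negative multiple of $H\tilde\theta$. After a change of time, $\tilde\theta$ is therefore a positive multiple of $e^{-sH}b$ for a fixed vector $b$. With $m_i=b^\top H^ie^{-2sH}b$,

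$$c^2=\frac{m_1^2}{m_0m_2},\qquad \frac{2f}{R^2}=\frac{m_1}{m_0},\qquad \frac{d\ln R}{d\ln(1/f)}=\frac{c(\rho\sqrt{1-c^2}-\sigma c)}{2\sigma}.$$

For the spectral measure $\lambda^{k-1}d\lambda$ on $(0,\infty)$ with $k=\gamma/(1-\gamma)$, these three quantities equal $\gamma$, $k/(2s)$ and $\alpha/2$.

Restrict the measure to $[1/\kappa,1]$. For $C\le s\le\kappa/C$, this changes $m_0,m_1,m_2$ by factors $1+o(1)$ as $C\to\infty$, uniformly in $\kappa$. A sufficiently fine discretization does the same and defines a finite diagonal $H$ and a vector $b$. Start at $s=C$. By $s=\kappa/C$, the quantity $\ln(R^2/f)$ has increased by $\ln(\kappa/C^2)+o(1)$, and $\ln R$ has increased by $\gamma_2+o(1)$ times that amount. Let $\kappa\to\infty$ and then $C\to\infty$. This proves sharpness for the peak, and hence for the time because $\|\dot{\tilde\theta}\|\le2$. $\square$

**Remark 1.** An estimate with $\|\hat G-G\|\le\varepsilon\|G\|$ changes (2) by at most $2\varepsilon K$. While that accuracy holds, the proof applies with $\rho+2\varepsilon<1$ in place of $\rho$. On $\mathcal G(\mu,L)$ one has $\|G\|\ge\mu\|\tilde\theta\|/2$, so fast sample-and-hold achieves any prescribed $\varepsilon$ outside any fixed ball. So does averaging the demodulated output over a period $T$ of a sinusoidal dither with equal amplitudes and distinct frequencies. Indeed, for fixed $n$ and $KT\le a$, Taylor's formula gives $\hat G=G+O(La+\|G\|KT/a)$.

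## 3 Arbitrary Rate-Limited Extremum Seeking under Drift

### 3.1 Admissible Control Laws

We give the controller everything that a dither of amplitude $a>0$ could reveal. At time $t$ it observes the whole function

$$s\mapsto Q(\tilde\theta(t)+s),\qquad\|s\|\le a. \tag{8}$$

An *admissible controller* has an update period $h>0$. At each time $mh$, it selects a measurable control on $[mh,(m+1)h)$ with $\|u\|\le K$, as an arbitrary deterministic function of all observations on $[0,mh]$. It may know $n,\mu,L,\rho,Q^*$ and $R_0$. No constant below depends on $h$.

A sensor with *relative error* $\varepsilon$ adds $\beta_0(t)+\beta_1(t)^\top s$ to (8), where $|\beta_0|\le\varepsilon(Q(\tilde\theta)-Q^*)$ and $\|\beta_1\|\le\varepsilon\|G\|$. Such a sensor still reports curvature exactly.

### 3.2 Optimality Analysis

The next theorem shows that the bounds (5) belong to the problem itself.

**Theorem 2.** *Fix $0<\rho<1$, $0<\mu<L$ and $K,R_0>0$. There is a constant $C_\rho$, depending only on $\rho$, for which the following hold.*

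*(i) Suppose that $\kappa^\gamma\ge4$, $n\ge C_\rho\ln^4\kappa$ and $a\le R_0/(C_\rho\ln^3\kappa)$. For every admissible controller there are a map in $\mathcal G(\mu,L)$ and an optimizer path satisfying Assumption 1, with $\|\tilde\theta(0)\|=R_0$, such that*

$$\sup_{t\ge0}\|\tilde\theta(t)\|\ge\frac{\kappa^\gamma R_0}4,\qquad \|\tilde\theta(t)\|\ge\frac{R_0}4\quad\text{for }0\le t\le\frac{\kappa^\gamma}{8\rho(1-\rho)}\frac{R_0}K. \tag{9}$$

*(ii) If the sensor has relative error $\varepsilon\in(0,1]$, then (i) holds with a map in $\mathcal F(\mu,L)$ and suitable sensor errors, with $\kappa$ replaced throughout by $1+\varepsilon(\kappa-1)$.*

*(iii) Under Assumption 2 alone, the peak bound in (5) is exactly optimal. That is, for every $\vartheta<1$, if $n$ is large enough and $a$ small enough, every admissible controller has an instance with $\sup_t\|\tilde\theta(t)\|\ge\vartheta\kappa^\gamma R_0$.*

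**Proof.** Take $\hat\theta(0)=0$. We build an instance with convenient values of $\mu,L,R_0$ that do not depend on the controller. Scaling then gives the prescribed values. Constants in $O(\cdot)$ depend only on $\rho$.

*Step 1: parameters.* For small $\delta>0$ put

$$\delta'=\delta-3\delta^2,\qquad r^2=1-2\gamma\delta+\rho^2\delta'/\sigma,\qquad \eta=\tfrac12\sqrt\gamma\,\delta^{5/2}.$$

By (4), $r^2=1+2\alpha\delta-3\rho^2\delta^2/\sigma$, so $1<r\le1+\alpha\delta$. Fix an integer $J\ge1$. For $0\le j\le J$, with $W_{-1}=0$, define

$$f_j=(1-\delta)^j,\qquad W_j=\frac{\sqrt\gamma\,r^j}{f_j},\qquad w_j=\sqrt{W_j^2-W_{j-1}^2},\qquad Y_j=f_jw_j .$$

For $j\ge1$,

$$Y_j^2=\gamma r^{2j}-\gamma(1-\delta)^2r^{2j-2}\ge\gamma\delta r^{2j},\qquad\text{so}\qquad \eta r^j\le\tfrac12\delta^2Y_j. \tag{10}$$

For $0\le j<J$, stage $j$ is the interval $[t_j,t_{j+1}]$ of length $\Delta_j=\delta'\sqrt\gamma\,r^j/\sigma^2$, with $t_0=0$. Three more positive parameters $\Lambda,\mu_0,R^\sharp$ are chosen in Step 6. We require

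$$a\le\eta,\qquad \tfrac{\mu_0}2(R^\sharp+\eta)^2\le f_J. \tag{11}$$

*Step 2: the map and the drift.* Let $\xi_0,\dots,\xi_{J+1}$ be orthonormal vectors, to be chosen in Step 3, and write $x_i=\xi_i^\top x$. Define

$$F_j(x)=\max_{0\le i\le j}\frac{x_i}{w_i},\qquad P(x)=\max\{F_J(x),\tfrac{\mu_0}2\|x\|^2\},\qquad Q(x)=\min_v\{P(v)+\tfrac\Lambda2\|x-v\|^2\}.$$

Define $Q_j$ in the same way from $F_j$ instead of $P$. As a Moreau envelope, $Q$ is convex and has a $\Lambda$-Lipschitz gradient. Moreover $Q(0)=0$ and $Q(x)\ge\frac\mu2\|x\|^2$, where $1/\mu=1/\mu_0+1/\Lambda$.

Let $\nu_j=W_j^{-1}\sum_{i\le j}w_i\xi_i$, a unit vector. Starting from $z_J=\sqrt{1-\gamma}\,r^J\xi_{J+1}$, define backward

$$z_j^+=(1-\delta^2)Y_{j+1}\xi_{j+1}+z_{j+1},\qquad z_j=\sqrt{1-\gamma}\,r^j\,\frac{z_j^+}{\|z_j^+\|}.$$

The vector $z_j^+-z_j$ has nonnegative coordinates, supported on indices greater than $j$. By (4) and (10),

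$$\|z_j^+\|^2\le r^{2j}\big(r^2-\gamma(1-\delta)^2\big)\le r^{2j}\big(1-\gamma+\rho^2\delta'/\sigma\big)\le(\|z_j\|+\rho\sigma\Delta_j)^2 .$$

Specify $b=-\theta^*$ by

$$b(0)=\Big(\sqrt\gamma+\frac1{\Lambda\sqrt\gamma}\Big)\xi_0+z_0,\qquad \dot b=d=\rho^2\nu_j+\frac{z_j^+-z_j}{\Delta_j}\quad\text{on stage }j.$$

The two terms of $d$ are orthogonal, so $\|d\|^2\le\rho^4+\rho^2\sigma^2=\rho^2$.

During stage $j$, the part of $b$ with indices above $j$ moves from $z_j$ to $z_j^+$. Thus, for $1\le i\le J$, the coordinate $b_i$ is nondecreasing on $[0,t_i]$ and $b_i(t_i)=(1-\delta^2)Y_i$. The numbers $b_i(t)$ do not depend on the choice of the orthonormal vectors.

*Step 3: choice of directions.* Choose $\xi_0$ arbitrarily and simulate the controller. On $[t_j,t_{j+1})$, give it the observations (8) of $Q_j$ in place of $Q$. These involve only $\xi_0,\dots,\xi_j$.

Mark $O(\delta^{-3/2})$ times in stage $j$, including its endpoints, at most $\eta r^j$ apart. At time $t_{j+1}$, choose $\xi_{j+1}$ orthogonal to the earlier directions and to the values of $\hat\theta$ at all times marked so far. At the end choose $\xi_{J+1}$ in the same way. This is possible once $n$ exceeds a constant times $J\delta^{-3/2}$.

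Since $\|u\|\le1$, throughout stage $j$ the projection of $\hat\theta$ onto $\operatorname{span}\{\xi_i:i>j\}$ has norm at most $\eta r^j$. By (10) and (11), the simulated error $\tilde\theta=\hat\theta+b$ satisfies, for $1\le i\le J$,

$$\tilde\theta_i(t)+a\le Y_i\quad(t\le t_i),\qquad \tilde\theta_i(t_i)\ge(1-2\delta^2)Y_i. \tag{12}$$

*Step 4: the controller cannot get ahead.* Put $Z_j=\sum_{i\le j}w_i\tilde\theta_i-1/\Lambda$. We claim that

$$Z_j(t)\ge(f_{j+1}+\delta^2f_j)W_j^2\quad\text{on stage }j. \tag{13}$$

On that stage $\dot Z_j=W_j\nu_j^\top(u+d)\ge-\sigma^2W_j$. So $Z_j$ loses at most $\sigma^2W_j\Delta_j=\delta'f_jW_j^2$, and (13) follows from

$$Z_j(t_j)\ge(1-2\delta^2)f_jW_j^2 .$$

This holds for $j=0$ because $Z_0(0)=f_0W_0^2$. It passes from $j$ to $j+1$ by (12) and (13):

$$Z_{j+1}(t_{j+1})\ge f_{j+1}W_j^2+(1-2\delta^2)f_{j+1}w_{j+1}^2\ge(1-2\delta^2)f_{j+1}W_{j+1}^2 .$$

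By (13), $\nu_j^\top\tilde\theta\ge(1-\delta)\sqrt\gamma\,r^j$. The part of $\tilde\theta$ with indices above $j$ has norm at least $(\sqrt{1-\gamma}-\eta)r^j$. Consequently

$$\|\tilde\theta(t)\|\ge(1-\delta)r^j\quad\text{on stage }j. \tag{14}$$

*Step 5: the simulated run is the true run.* Let $t^\sharp$ be the first time in $[0,t_J]$ at which $\|\tilde\theta\|\ge R^\sharp$, or $t_J$ if there is none. Take $t<t^\sharp$ in stage $j$, and let $x=\tilde\theta(t)+s$ with $\|s\|\le a$. Since $aW_j\le\delta^2f_jW_j^2$, (13) gives

$$\sum_{i\le j}w_ix_i-1/\Lambda\ge f_{j+1}W_j^2 .$$

Let $v$ attain the minimum that defines $Q_j(x)$. Then $\Lambda(x-v)=\sum_{i\le j}\lambda_i\xi_i/w_i$, where $\lambda$ is a probability vector supported on the indices with $v_i=w_iF_j(v)$. Therefore

$$F_j(v)W_j^2\ge\sum_{i\le j}w_iv_i=\sum_{i\le j}w_ix_i-1/\Lambda,$$

so $F_j(v)\ge f_{j+1}>0$.

Passing from $x$ to $v$ only lowers some coordinates, and these remain positive. Hence $\|v\|\le\|x\|$, and (11) gives $\frac{\mu_0}2\|v\|^2\le f_J\le F_j(v)$. For $j<i\le J$, (12) gives $v_i/w_i=x_i/w_i\le f_i\le F_j(v)$. Thus $P(v)=F_j(v)$. Since $P\ge F_j$ everywhere,

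$$Q(x)=Q_j(x)\ge f_J. \tag{15}$$

By induction over the update times, the true closed loop agrees with the simulation on $[0,t^\sharp]$.

After $t^\sharp$, replace the drift by $d=\rho\,\tilde\theta(t^\sharp)/\|\tilde\theta(t^\sharp)\|$. Whatever the controller does,

$$\|\tilde\theta(t)\|\ge\|\tilde\theta(t^\sharp)\|-(1-\rho)(t-t^\sharp),\qquad t\ge t^\sharp. \tag{16}$$

*Step 6: conclusion.* Given $N>1$, let $J$ be the largest integer with $r^{2J}/f_J\le N$, and put $B=(1-\delta)r^{J-1}$. Since $\ln r=\alpha\delta+O(\delta^2)$ and $\gamma=\alpha/(1+2\alpha)$,

$$J=O(\delta^{-1}\ln N),\qquad \ln B=\gamma\ln N+O(\delta(1+\ln N)). \tag{17}$$

For (i), choose

$$\Lambda=L=\gamma^{-1/2},\qquad \mu_0=\frac{L}{\kappa-1},\qquad N=\rho^2\sqrt\gamma\,(\kappa-1),\qquad R^\sharp=\frac{r^J}\rho .$$

Then $L/\mu=\kappa$ and $R_0^2=2+2\sqrt\gamma<4$. Also $\mu_0(R^\sharp)^2\le f_J$, which implies the second condition in (11).

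We have $\gamma^{3/2}\kappa\le N\le\kappa$, so $N^\gamma\ge e^{-3/(2e)}\kappa^\gamma>0.57\,\kappa^\gamma$. Take $\delta=c_\rho/\ln\kappa$ with $c_\rho$ small. By (17), $B\ge\kappa^\gamma/2\ge2$. The required dimension is $O(\ln^{7/2}\kappa)$, and $\eta$ is a constant times $\ln^{-5/2}\kappa$. The hypotheses on $n$ and $a$ therefore suffice.

Next, $r^{j+1}-r^j\le(\delta/\delta')\sigma\sqrt\gamma\,\Delta_j\le\rho\Delta_j$, so $t_J\ge(B-1)/\rho$. By (14), either $\|\tilde\theta(t^\sharp)\|\ge B/\rho$, or $t^\sharp=t_J$ and $\|\tilde\theta(t^\sharp)\|\ge B$. In both cases the peak is at least $B$. In both cases (14) and (16) keep the error at least $1/2$ up to time

$$\frac{B-1}{\rho(1-\rho)}\ge\frac{\kappa^\gamma}{4\rho(1-\rho)} .$$

Since $R_0<2$, this proves (9).

For (ii), carry out the construction of (i) with $\kappa_1=1+\varepsilon(\kappa-1)$. Add $\frac{\varepsilon\mu_0}2\|s\|^2$ to every simulated observation, and take as the true map

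$$\check Q(x)=Q(x)+\tfrac{\varepsilon\mu_0}2\|x\|^2 .$$

It lies in $\mathcal F(\varepsilon\mu_0,\Lambda+\varepsilon\mu_0)$, whose condition number is $\kappa$. Before $t^\sharp$, the simulated observations are those of $\check Q$ with $\beta_0=-\frac{\varepsilon\mu_0}2\|\tilde\theta\|^2$ and $\beta_1=-\varepsilon\mu_0\tilde\theta$. These errors are allowed because, by (15) and convexity,

$$\mu_0\|\tilde\theta\|^2\le f_J\le\check Q(\tilde\theta)\le\|\nabla\check Q(\tilde\theta)\|\,\|\tilde\theta\| .$$

For (iii), take $1<N<\kappa$, $R^\sharp=r^J$ and $\mu_0=2f_J/(r^J+\eta)^2$. As $\Lambda\to\infty$, we have $R_0\to1$, $\mu\to\mu_0$ and $Q(b(0))\le P(b(0))\le1+o(1)$. Hence

$$\frac{2Q(b(0))}{\mu R_0^2}\le(1+o(1))(1+\eta)^2N\le\kappa$$

for small $\delta$ and large $\Lambda$, which is Assumption 2. The peak is at least $B$, and $B\to N^\gamma$ as $\delta\to0$. Choose $N$ close to $\kappa$. $\square$

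Keeping $\delta$ fixed in (17) gives every exponent below $\gamma$ already in dimension $O(\ln\kappa)$, with a dither radius independent of $\kappa$.

**Remark 2.** A positive sensor error in (ii) is essential when the map is $C^2$. With exact observations, the controller can recover the past drift from $d=(\nabla^2Q)^{-1}\dot G-u$. As in time-delay control [20], it can then apply

$$u(t)=-d(t-h)-(1-\rho)K\frac{G(mh)}{\|G(mh)\|},$$

with $d=0$ at negative times. The variable $\tilde\theta(t)-\int_{t-h}^td$ follows the undisturbed law at speed $(1-\rho)K$, with its gradient evaluated $O(h)$ away. By Theorem 1 and Remark 1, the error enters any fixed ball by time $(\sqrt{2+\ln\kappa}+o(1))R_0/((1-\rho)K)$ as $h\to0$.

## 4 Newton-based Unit Vector Seeking under Drift

### 4.1 Newton-Based Control Law

In this section $Q\in\mathcal F(\mu,L)$ is $C^2$, and $H=\nabla^2Q(\tilde\theta)$. The law is

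$$u=-K\frac{\Gamma G}{\|\Gamma G\|}. \tag{18}$$

The *ideal* law uses $\Gamma=H^{-1}$. The *filtered* law uses the averaged Riccati equation of [6, 12],

$$\dot\Gamma=\omega_r\Gamma-\omega_r\Gamma H\Gamma,\qquad\text{equivalently}\qquad \tfrac d{dt}\Gamma^{-1}=\omega_r(H-\Gamma^{-1}). \tag{19}$$

### 4.2 Closed-loop System

On a quadratic map, the ideal law gives $\dot{\tilde\theta}=-K\tilde\theta/\|\tilde\theta\|+d$. It reaches zero by time $R_0/(K(1-\rho))$, which no controller can improve against an optimizer that moves straight away.

For other maps we use the Kantorovich inequality [9]. If a symmetric matrix $A$ has spectrum in $[m_1,m_2]\subset(0,\infty)$, then

$$v^\top Av\ge\frac{2\sqrt{m_1m_2}}{m_1+m_2}\|v\|\,\|Av\|. \tag{20}$$

Equality holds for some $v\neq0$ when $m_1$ and $m_2$ are eigenvalues.

### 4.3 Stability Analysis

The last theorem gives the exact worst-case behavior of the ideal law. Define

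$$\rho_N(\kappa)=\frac{4\sqrt\kappa\,(\kappa+1)}{\kappa^2+6\kappa+1}.$$

**Theorem 3.** *Consider (3) and (18) under Assumption 1, for $C^2$ maps in $\mathcal F(\mu,L)$.*

*(i) If $\rho=0$ and $n\ge2$, the supremum of $Kt_S/R_0$ for the ideal law is $(\kappa+1)/(2\sqrt\kappa)$.*

*(ii) If $\rho<\rho_N(\kappa)$, every solution under the ideal law vanishes for all $t\ge\kappa^{3/2}R_0/(K(\rho_N-\rho))$.*

*(iii) If $\rho>\rho_N(\kappa)$ and $n\ge4$, there are a $C^\infty$ map in $\mathcal F(\mu,L)$ and a drift for which a solution under the ideal law has $\|\tilde\theta(t)\|\to\infty$. For the same map and every $\omega_r>0$, the filtered law also has a divergent solution for some drift, with $\Gamma(0)$ equal to the exact inverse Hessian.*

**Proof.** Write $v=H^{-1}G$.

(i) Without drift, $\dot G=-G/\|v\|$. So $\nu=G/\|G\|$ is constant, a classical property of Newton's flow [3]. By (20), $\nu^\top\tilde\theta$ decreases at rate at least $2\sqrt\kappa/(\kappa+1)$. It starts at or below $R_0$ and is positive while $\tilde\theta\ne0$. This gives the upper bound.

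For the lower bound it suffices to take $n=2$, since quadratic terms can be added in further coordinates. Let $e_1=(1,0)$ and $k=1/\mu-1/L$. Choose $b=(\cos\phi,\sin\phi)$ with $0<\phi<\pi/2$ so that $A=I/L+kbb^\top$ gives equality in (20) at $e_1$. Let $\Pi$ be the projection onto the cone generated by $(\pm\cos\phi,\sin\phi)$, and set

$$F(g)=\frac{\|g\|^2}{2L}+\frac k2\|\Pi(g-e_1)\|^2 .$$

This function is $1/L$-strongly convex, and its gradient $g/L+k\Pi(g-e_1)$ is $1/\mu$-Lipschitz. The curve $\nabla F(se_1)$, $0\le s\le2$, consists of two segments, with increments $Ae_1$ and its mirror image in the first axis. Its length is therefore $(\kappa+1)/(2\sqrt\kappa)$ times its chord.

Mollify $F$, and let $Q$ be the convex conjugate of the result, translated so that its minimizer is $0$. Then $Q\in\mathcal F(\mu,L)$ is smooth, and the mollified curve is a Newton trajectory. As the mollification radius tends to zero, the curves converge uniformly. Lower semicontinuity of length proves (i).

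(ii) Let $f=Q(\tilde\theta)$ and take

$$V=(L+\mu)f-\tfrac12\|G\|^2,$$

a multiple of the forward–backward envelope of [17]. From $2\mu f\le\|G\|^2\le2Lf$ we get $\mu f\le V\le Lf$. Its gradient is

$$\nabla V=((L+\mu)I-H)G=H((L+\mu)I-H)\,v .$$

The last matrix has spectrum in $[L\mu,(L+\mu)^2/4]$, and for this interval the constant in (20) equals $\rho_N$. Also $\|\nabla V\|\ge\mu\|G\|\ge\mu\sqrt{2V/\kappa}$. Hence

$$\dot V\le-(\rho_N-\rho)\|\nabla V\|\le-(\rho_N-\rho)\mu\sqrt{2V/\kappa}.$$

Integration with $V(0)\le L^2R_0^2/2$ proves (ii).

(iii) It suffices to take $n=4$. Choose $\mu<\mu_1<L_1<L$ with $\rho_1:=\rho_N(L_1/\mu_1)<\rho$, and put $m=(\mu_1+L_1)/2$. Let $H_0=\operatorname{diag}(\mu_1,m,L_1,m)$ and

$$v_0=\big(\mu_1^{-1/2},\sqrt{2/m},L_1^{-1/2},0\big),\qquad w=\big(-\mu_1^{-1/2},\sqrt{2/m},-L_1^{-1/2},0\big).$$

Direct computation shows that $H_0v_0$ is orthogonal to both $w$ and $H_0w$, and that $\|H_0v_0\|=\|H_0w\|$. The angle between $w$ and $-v_0$ has cosine

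$$\lambda=\frac{(L_1-\mu_1)^2}{(L_1+\mu_1)^2+4L_1\mu_1}>0$$

and sine $\rho_1$. We reproduce this configuration along an expanding spiral.

Let $E=\operatorname{span}\{w,H_0w\}$, and let $B$ be the compression of $H_0$ to this plane. Choose a linear isometry $\iota:E\to E^\perp$ with $\iota H_0w=H_0v_0$. Put $A=B\oplus\iota B\iota^{-1}$, whose spectrum lies in $[\mu_1,L_1]$. Define $\Omega$ by $\Omega x=-\iota x$ and $\Omega\iota x=x$ for $x\in E$. Then $\Omega$ is skew-symmetric and commutes with $A$. With $x_0=\iota w$ and $D=H_0-A$,

$$Ax_0=H_0v_0,\qquad \Omega x_0=w,\qquad Dw=0 .$$

For small $\epsilon>0$, let $T_s=e^{s(\Omega+\epsilon I)}$. The spiral $T_sx_0$ has tangent $w_\epsilon=w+\epsilon x_0$ at $s=0$. Let $P$ be the orthogonal projection onto $w_\epsilon^\perp$. Since $Dw=0$,

$$H_\epsilon:=A+PDP=H_0+O(\epsilon).$$

For small $r$, the map $(s,z)\mapsto T_s(x_0+z)$, with $z\perp w_\epsilon$ and $\|z\|<r$, is a diffeomorphism onto a tube around the spiral. Indeed, it is a local diffeomorphism. Comparing norms in $T_s(x_0+z)=x_0+z'$ gives $s=O(r/\epsilon)$, and local injectivity then applies.

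Take a smooth $\psi:\mathbb R\to[0,1]$ equal to $0$ for $s\le-1$ and to $1$ for $s\ge0$. Take a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ near $0$ and to $0$ beyond $r/2$, with $|\tau\chi'(\tau)|+|\tau^2\chi''(\tau)|\le r$. A sufficiently slowly varying function of $\ln\tau$ has these properties. Define

$$Q(x)=\tfrac12x^\top Ax+\tfrac12\psi(s)e^{2\epsilon s}\chi(\|z\|)\,z^\top Dz\qquad\text{at }x=T_s(x_0+z),$$

and $Q(x)=\frac12x^\top Ax$ outside the tube. This map is smooth, and $\nabla Q(0)=0$.

In its Hessian, every term that differentiates $\chi$ is $O(r)$, as is every term that retains a factor $z$. By self-similarity, uniformly in $s$,

$$\nabla^2Q=e^{s\Omega}\big((1-\psi\chi)A+\psi\chi H_\epsilon+O(r)\big)e^{-s\Omega}.$$

Thus $Q\in\mathcal F(\mu,L)$ if $\epsilon$ and then $r$ are small enough.

On the spiral, for $s\ge0$, the gradient is $T_sH_0v_0$ and the Hessian is exactly $e^{s\Omega}H_\epsilon e^{-s\Omega}$. Let $\tilde\theta$ move outward along the spiral at the constant speed $\lambda$. The drift needed for this motion is

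$$d=\dot{\tilde\theta}-u=e^{s\Omega}\Big(\lambda\frac w{\|w\|}+\frac{v_0}{\|v_0\|}+O(\epsilon)\Big).$$

Its norm is $\rho_1+O(\epsilon)<\rho$, and $\|\tilde\theta(t)\|\to\infty$.

For the filtered law, start the same motion at $s=s_0$. Along it $\|\dot H\|=O(e^{-\epsilon s_0})$, so (19) gives $\|\Gamma^{-1}-H\|=O(e^{-\epsilon s_0}/\omega_r)$ at all times. For large $s_0$ the required drift still has norm below $\rho$. $\square$

If $\Gamma(0)^{-1}$ is symmetric with spectrum in $[\mu,L]$, then (19) preserves this property. By (20), $\dot f\le-(2\sqrt\kappa/(\kappa+1)-\rho)K\|G\|$, so the filtered law converges in finite time whenever $\rho<2\sqrt\kappa/(\kappa+1)$. For $n\ge4$, its margin therefore lies between $\rho_N/2$ and $\rho_N$, whatever the filter bandwidth.

## 5 Numerical Results

The table evaluates the formulas above; no simulation is involved. The value $\kappa=11$ is the condition number of the example in [12]. Times are in units of $R_0/K$. The entries concern the ideal laws over all $C^2$ maps in $\mathcal F(\mu,L)$ with $n\ge4$.

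| | $\kappa=11$ | $\kappa=10^2$ | $\kappa=10^4$ |
|---|---|---|---|
| Gradient law: drift margin | 1 | 1 | 1 |
| Newton law: drift margin | 0.847 | 0.381 | 0.040 |
| Gradient law: time bound, $\rho=0$ | 2.10 | 2.57 | 3.35 |
| Newton law: worst-case time, $\rho=0$ | 1.81 | 5.05 | 50.0 |
| Gradient law: peak bound $\kappa^\gamma$, $\rho=0.8$ | 1.62 | 2.51 | 6.31 |

At $\kappa=10^4$, an optimizer moving at 5% of the controller's speed can escape the Newton-based law forever. The Gradient-based law catches every optimizer whose speed is bounded below its own.

## 6 Conclusions

For smooth convex maps with quadratic growth, in sufficiently high dimension and with small dither, the best reaching time available to a deterministic rate-limited controller has order $\kappa^\gamma/(\rho(1-\rho))$ once $\kappa^\gamma\ge4$. The Gradient-based unit vector law attains this order. Under Assumption 2 alone, its dimension-free peak bound is exactly optimal.

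The Hessian-independent speed of the Newton-based law therefore does not extend from quadratic maps to this class. On strongly convex maps, that law can take time of order $\sqrt\kappa$ without drift, and its drift margin is only about $4/\sqrt\kappa$ for $n\ge4$.

Three cases are not settled here: the exact Newton margin in dimensions two and three, randomized controllers, and the optimal reaching time on strongly convex maps when gradients are exact but Hessians are unavailable.
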